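# One Corrected Loss: A Short Convergence Proof for Q-conditioned Offline Goal-conditioned RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-conditioned supervised learning fits a policy to value-labelled data and runs it at an upper expectile of the estimated values. The main theorem of QHyer (Lei et al., 2026) bounds its loss against the in-distribution optimal stitched policy by terms of order $N^{-1/4}$, $\sqrt{\delta_{\rm approx}}$, $\sqrt{\epsilon_{\rm NFs}}$ and $\epsilon_\tau$. The existing proof uses two concentration arguments for visit counts, a case analysis for an oracle expectile, and an imported maximum-likelihood bound. We give a self-contained proof of about one page. A correction to the log loss reduces the statistical analysis to one application of Hoeffding's inequality, and two sign checks locate the expectile. The proof needs no sample-size threshold, union bound over states, deterministic dynamics or expectile stability assumption. All constants are explicit. Two of them contain factors missing from the original display, and we show that these factors are necessary.

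## 1 Introduction

Offline goal-conditioned reinforcement learning (GCRL) seeks a goal-reaching policy from a fixed set of trajectories. A good policy may have to combine parts of different trajectories, which is called *stitching*. QHyer (Lei et al., 2026) does this by conditioning on an estimate of the largest Q-value that the data support. Its Theorem 3.2 gives a finite-sample guarantee, building on Brandfonbrener et al. (2022) and Liu et al. (2025).

A proof has to overcome two obstacles. Training measures the policy on all Q-values, whereas deployment uses only the largest. Moreover, the largest value is unknown, and its substitute is an expectile of inexact estimates.

We resolve each obstacle with one short computation. (i) We add to the log loss a term whose sample mean is nonpositive by coverage. In the population, Pinsker's inequality then leaves exactly the error we want to bound. (ii) We evaluate the expectile's first-order condition at two points, which controls bias and critic error together. A standard coupling converts the two estimates into a bound on return.

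The only results we quote are the inequalities of Hoeffding and Pinsker. We obtain all four original rates, with better dependence on coverage and distribution mismatch in the statistical and bias terms.

## 2 Background

### 2.1 Offline GCRL

The state, action and goal spaces $\mathcal S,\mathcal A,\mathcal G$ are finite, as in the original analysis, and $|\mathcal A|\ge2$. Transitions are Markov and may be stochastic. Episodes have $H$ stages, rewards lie in $[0,1]$, and $J(\pi)$ is the expected total reward for a goal $g\sim p$. The dataset $\mathcal D$ consists of $N$ independent trajectories of a behavior policy $\beta$, which may depend on history.

A trajectory, a goal $g\sim p$ and a uniform stage $h$ determine a *record* $(x,a,Q)$. Its context is $x=(s_h,g,h)$ and its action is $a=a_h$. Its label $Q$ is the discounted goal-reaching probability $Q^\beta(s_h,a_h,g)$. Our proofs allow any label in $[0,1]$ determined by the trajectory, goal and stage.

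We write $P,\mathbb E$ for the law of a record from a fresh trajectory. We write $\hat P,\hat{\mathbb E}$ when the trajectory is chosen uniformly from $\mathcal D$. Let $Q^\star(x)$ be the largest label with positive probability under $P(\cdot\mid x)$. The *in-distribution optimal stitched policy* is
$$\pi^\star_\beta(\cdot\mid x)=P(\cdot\mid x,\,Q=Q^\star(x)).$$
Remark B.6 relates this definition to the original notation.

### 2.2 Q-Conditioned Policy Learning

Fix $\tau\in(1/2,1)$. The *$\tau$-expectile* of $y_1,\dots,y_K$ is the minimizer over $m$ of $\sum_k|\tau-\mathbf 1(y_k<m)|\,(y_k-m)^2$. Differentiating shows that it is the unique solution of
$$\sum_k\psi(y_k-m)=0,\qquad \psi(u)=\max\{\tau u,(1-\tau)u\}.\tag{1}$$
In particular, it is a weighted mean of the $y_k$, with weights proportional to $\tau$ or $1-\tau$.

A critic $\hat Q_\theta(x,a)$ estimates the label. In QHyer it is a normalizing flow. Let $\hat Q^\tau(x)$ be the expectile of its outputs over the dataset's records at $x$. We clip this value to $[0,1]$ and set it arbitrarily at unvisited contexts. For a policy class $\Pi$, the learned policy is
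$$\hat\pi^\star_{\mathcal D}(\cdot\mid x)=\hat\pi(\cdot\mid x,\hat Q^\tau(x)),\qquad \hat\pi\in\arg\max_{\pi\in\Pi}\hat{\mathbb E}\log\pi(a\mid x,Q).$$
As in the original analysis, the population loss refers to the true labels:
$$L(\pi)=\mathbb E\,D_{\rm KL}\big(P(\cdot\mid x,Q)\,\|\,\pi(\cdot\mid x,Q)\big).$$

## 3 A Direct Route to the Stitching Guarantee

### 3.1 Obstacle 1: Training and Deployment Use Different Labels

**Why a Likelihood Bound Is Not Enough.** Put
$$T_\pi(x)={\rm TV}\big(\pi^\star_\beta(\cdot\mid x),\,\pi(\cdot\mid x,Q^\star(x))\big),\qquad I=\mathbf 1\{Q=Q^\star(x)\}.$$
We need to bound $\mathbb E T_\pi^2$, but $L(\pi)$ controls only $\mathbb E[I\,T_\pi^2]$. The coverage assumption says that $I$ averages at least $\tilde c$ at each context. It concerns the *dataset*, so it cannot be substituted into a population mean.

**The Key Step: Put Coverage Inside the Loss.** In the analysis only, we add $2(\tilde c-I)T_\pi^2$ to the log loss. On the dataset, coverage makes the mean of this term nonpositive. In the population, $L(\pi)$ pays for $-2\,\mathbb E[I\,T_\pi^2]$ and leaves $2\tilde c\,\mathbb ET_\pi^2$. Thus one comparison of a sample mean with its expectation suffices, and no individual state's frequency has to be estimated.

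### 3.2 Obstacle 2: The Expectile Is Computed from Inexact Values

**Why Two Signs Suffice.** The sum in (1) decreases in $m$, so its root lies in any interval on which it changes sign. Since $\psi$ is a maximum of linear functions, it is subadditive. This separates the critic's errors from the labels within the sign check itself.

### 3.3 Theoretical Analysis

**Setup.** The parameters are the coverage constant $\tilde c$, the log-probability bound $c$, the approximation error $\delta_{\rm approx}$, the mismatch coefficient $c^\star_\beta$, the critic's mean squared error $\epsilon_{\rm NFs}$ and the policy Lipschitz constant $L_\pi$. Appendix B states the assumptions, all of which come from Lei et al. (2026).

**Theorem 3.1 (Expectile Error).** *Let $Q_1,\dots,Q_K\in[Q^\star-R,Q^\star]$, with at least a fraction $\tilde c$ of them equal to $Q^\star$. Let $Y_1,\dots,Y_K$ be real numbers with $\tau$-expectile $\hat Q^\tau$, and let $\eta$ be the $\tau$-expectile of the errors $|Y_k-Q_k|$. Then $|Q^\star-\hat Q^\tau|\le B_\tau+\eta$, where*
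$$B_\tau:=\frac{(1-\tau)(1-\tilde c)R}{\tau\tilde c+(1-\tau)(1-\tilde c)}\ \le\ \frac{(1-\tau)R}{\tau\tilde c/2+(1-\tau)(1-\tilde c/2)}=:\epsilon_\tau .$$

An exact critic has $\eta=0$, which gives the original bound $\epsilon_\tau$ with $R=Q^\star-Q_{\min}$.

From now on, $R\le 1$ is the largest value of $Q^\star(x)-Q$ in the dataset. Let $b$ be the smallest positive value of $P(a,Q\mid x)$. For the labels $Q^\beta(s,a,g)$, this is the smallest positive action probability. It exists by finiteness and is not an additional assumption.

**Theorem 3.2 (Convergence to the Stitched Policy).** *Let $N\ge1$ and $\delta\in(0,1)$, and put $\Delta_N=(c+1)\sqrt{2\log(|\Pi|/\delta)/N}$. Outside an event of probability at most $\delta$, whenever Assumptions B.1–B.5 hold,*
$$J(\pi^\star_\beta)-J(\hat\pi^\star_{\mathcal D})\le H^2\sqrt{\frac{c^\star_\beta}{2\tilde c}\big(\Delta_N+\delta_{\rm approx}\big)}+H^2L_\pi\left(B_\tau+\sqrt{\frac{c^\star_\beta\,\epsilon_{\rm NFs}}{b}}\right).\tag{2}$$
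*In particular, with constants independent of $N$, $\tau$, $\delta_{\rm approx}$ and $\epsilon_{\rm NFs}$,*
$$J(\pi^\star_\beta)-J(\hat\pi^\star_{\mathcal D})\le \mathcal O(N^{-1/4})+\mathcal O\big(\sqrt{\delta_{\rm approx}}\big)+\mathcal O\big(\sqrt{\epsilon_{\rm NFs}}+\epsilon_\tau\big).$$

Both theorems are proved in Appendix C.

## 4 Strength of the Guarantee

This section compares (2) with the original result. Nothing in it is used in the proofs.

**Q: Is anything lost relative to the original bound?**

**A:** The original main text suppresses problem-dependent factors. Its appendix concludes with
$$\mathcal O\!\left(\frac{c^\star_\beta H^2\sqrt c}{\tilde c}\Big(\frac{\log(|\Pi|/\delta)}N\Big)^{1/4}\right)+H^2\sqrt{c^\star_\beta\delta_{\rm approx}}+c^\star_\beta H^2L_\pi\Big(\sqrt{c^\star_\beta\epsilon_{\rm NFs}}+\epsilon_\tau\Big).$$
Necessarily $c^\star_\beta\ge1$ and $c\ge\log2$. Hence (2) improves $c^\star_\beta/\tilde c$ to its square root in the first term, and removes a factor $c^\star_\beta$ from the last. However, (2) has $\tilde c^{-1/2}$ in front of $\sqrt{\delta_{\rm approx}}$ and $b^{-1/2}$ in front of $\sqrt{\epsilon_{\rm NFs}}$. Deleting either factor makes the bound false, as two examples show.

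Take $H=1$, one initial state, one goal and actions $a\in\{0,1\}$, with reward $a$ and label $Q=a/2$. This label is $Q^\beta$ for discount $1/2$ when action 1 visits the goal once and action 0 never does. Then $J(\pi^\star_\beta)=c^\star_\beta=1$. Let $\Pi$ contain one policy, with $\pi(1\mid q)$ interpolating linearly between its values at $q=0,\frac12,1$.

- *The factor $\tilde c^{-1/2}$.* Let $\beta(1)=2\tilde c\le\frac12$, let the critic be exact, and use the values $(2\tilde c,\frac12,\frac12)$. Then $L(\pi)=2\tilde c\log2-(1-2\tilde c)\log(1-2\tilde c)\le4\tilde c$, while the loss in return is at least $\frac12$. Coverage holds with probability tending to one as $N\to\infty$. Letting $N\to\infty$ and then $\tau\to1$ removes the other terms. The coefficient of $\sqrt{\delta_{\rm approx}}$ must therefore be at least $1/(4\sqrt{\tilde c})$.

- *The factor $b^{-1/2}$.* Let $\beta(0)=b\le\frac14$ and $\tilde c=\frac12$, and use the values $(b,1-b,b)$. Let the critic be exact on action 1 and output $1$ on action 0. Then $\epsilon_{\rm NFs}=b$, $L(\pi)=-\log(1-b)\le2b$ and $L_\pi\le2$. As $N\to\infty$ and then $\tau\to1$, the expectile tends to $1$ and the loss in return tends to $1-b$. The approximation term is $\mathcal O(\sqrt b)$. So a coefficient of $\sqrt{\epsilon_{\rm NFs}}$ valid for all $\tau$ must be $\Omega(b^{-1/2})$ as $b\to0$.

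**Q: Can $b$ be avoided when $\tau$ is fixed?**

**A:** Yes, if the critic is independent of $\mathcal D$. Let $e=|\hat Q_\theta(x,a)-Q|$, and let $\eta(x)$ be its expectile over the records at $x$, or $0$ if there are none. The weighted-mean form of (1) gives $\eta(x)^2\le\frac\tau{1-\tau}\hat{\mathbb E}[e^2\mid x]$ at visited contexts. Given which trajectories visit $x$, their records have law $P(\cdot\mid x)$. Hence $\mathbb E\eta^2$ has mean at most $\frac\tau{1-\tau}\epsilon_{\rm NFs}$ over datasets. By Markov's inequality, $1/b$ may be replaced by $\tau/((1-\tau)\delta)$ in (4) below, and thus in (2). The total failure probability becomes $2\delta$.

**Q: What if coverage is assumed for the population instead of the dataset?**

**A:** The original sample-size condition reduces this case to ours. Suppose $P(I=1\mid x)\ge\tilde c$ for all supported $x$, and let $d^\beta_{\min}$ be the smallest positive state-visitation probability. Given $K\ge0$ visits to $x$, Hoeffding's inequality shows that Assumption B.1 with constant $\tilde c/2$ fails there with probability at most $e^{-K\tilde c^2/2}$. Since $K$ is binomial with success probability $d\ge d^\beta_{\min}$, this bound has mean
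$$\big(1-d(1-e^{-\tilde c^2/2})\big)^N\le e^{-Nd\tilde c^2/4}.$$
So if $N\ge\frac{4}{\tilde c^2d^\beta_{\min}}\log\frac{|\mathcal S||\mathcal G|H}\delta$, then (2) holds with $\tilde c/2$ in place of $\tilde c$, with probability at least $1-2\delta$. The resulting bias is $(1-\tilde c/2)\epsilon_\tau\le\epsilon_\tau$.

## 5 Conclusion

The stitching guarantee follows from one corrected loss, two sign checks and a coupling. The argument also covers stochastic dynamics and critics trained on the same data.

**Limitations and future work.** Like the original analysis, ours treats an idealized learner, with an exact expectile at each context and a likelihood fitted to true labels. The implemented network shares parameters across contexts and trains on critic outputs, which requires a separate analysis. Under stochastic dynamics the comparison with $\pi^\star_\beta$ remains valid, but we make no claim that $\pi^\star_\beta$ is near-optimal.

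## Appendix A: Related Work

**Conditioned Supervised Learning.** Brandfonbrener et al. (2022, Theorem 2 and Corollary 3) reduce return-conditioned learning to log-loss minimization and obtain the $N^{-1/4}$ rate under population coverage. Liu et al. (2025) introduce the optimal stitched policy and handle an estimated conditioning value through a Lipschitz assumption. Lei et al. (2026), the closest work, add expectile bias and critic error. We keep from this line of work the use of Pinsker's inequality and the split into policy error and value error. Our coupling is the usual first-disagreement argument of imitation learning (cf. Ross and Bagnell, 2010).

**Expectiles.** The first-order condition (1) goes back to Newey and Powell (1987). Monotonicity and subadditivity of upper expectiles are known (Bellini et al., 2014). Comparing expectiles through the sign of (1) is also standard, and Ghanem and Ghogho (2026) give a recent use in RL. Convergence to the maximum as $\tau\to1$ appears in Kostrikov et al. (2022) and Lei et al. (2025). Theorem 3.1 is a quantitative application of these ideas.

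**Corrected Losses.** Adding a quadratic term to an empirical process is familiar from offset arguments (Liang et al., 2015). We are not aware of an earlier use that absorbs a coverage assumption on the dataset.

## Appendix B: Notation and Assumptions

### B.1 Notation

Let $P^\star,\mathbb E^\star$ denote the law of $x=(s_h,g,h)$ when $g\sim p$, $h$ is uniform and the trajectory follows $\pi^\star_\beta$. This policy plays only actions that $\beta$ can play at the same state and stage, so it stays in the support of $P$. Expectations $\mathbb E$ and $\mathbb E^\star$ hold all learned functions fixed.

We use two standard inequalities.

- **Pinsker.** $2\,{\rm TV}(\mu,\nu)^2\le D_{\rm KL}(\mu\|\nu)$, where ${\rm TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.
- **Hoeffding (1963).** The average of $N$ independent variables with values in an interval of length $\ell$ falls below its expectation by more than $t$ with probability at most $e^{-2Nt^2/\ell^2}$.

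### B.2 Assumptions

The constants below are fixed before the data are drawn.

**Assumption B.1 (Coverage).** Every context $x$ with $P(x)>0$ occurs in the dataset and satisfies $\hat P(Q=Q^\star(x)\mid x)\ge\tilde c$, where $\tilde c\in(0,1]$.

**Assumption B.2 (Policy Class).** The class $\Pi$ is finite and $\min_{\pi\in\Pi}L(\pi)\le\delta_{\rm approx}$. Also $|\log\pi(a\mid x,q)|\le c$ for all $\pi\in\Pi$, $a$, $x$ and $q\in[0,1]$.

**Assumption B.3 (Distribution Mismatch).** $P^\star(x)\le c^\star_\beta P(x)$ for all $x$. This is the original bound on state-visitation ratios, with the goal written explicitly.

**Assumption B.4 (Critic Error).** $\mathbb E(\hat Q_\theta(x,a)-Q)^2\le\epsilon_{\rm NFs}$. The critic may depend on $\mathcal D$.

**Assumption B.5 (Lipschitz Policies).** ${\rm TV}(\pi(\cdot\mid x,q),\pi(\cdot\mid x,q'))\le L_\pi|q-q'|$ for all $\pi\in\Pi$, $x$ and $q,q'\in[0,1]$.

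**Remark B.6 (The Action Index).** Lei et al. (2026) index the optimal value by an action and write the target as $a\mapsto P(a\mid x,Q^\star(x,a))$. Their algorithm and their policy comparison use one conditioning value per context, as we do. This reading loses no case in which the action-indexed formula defines a policy. Indeed, the actions with $Q^\star(x,a)=Q^\star(x)$ already receive total mass one, and any other supported action would add positive mass. So the formula is a distribution only when all supported actions have $Q^\star(x,a)=Q^\star(x)$. It then equals our target, and coverage for each action implies Assumption B.1. Theorem 3.1 applies equally to the records at a single pair $(x,a)$.

## Appendix C: Proofs of Theoretical Results

### C.1 Proof of Theorem 3.1

The function $\psi$ is increasing and subadditive, and $\hat Q^\tau$ is the root of the strictly decreasing function $F(m)=\sum_k\psi(Y_k-m)$. Put $e_k=|Y_k-Q_k|$, so that $\sum_k\psi(e_k-\eta)=0$.

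**First, the Upper Endpoint.** Since $Y_k-Q^\star\le e_k$,
$$F(Q^\star+\eta)\le\sum_k\psi(e_k-\eta)=0.$$

**Second, the Lower Endpoint.** For $m=Q^\star-B_\tau-\eta$ we have $Q_k-Q^\star+B_\tau\le(Y_k-m)+(e_k-\eta)$. Apply $\psi$, sum over $k$, and use $0\le B_\tau\le R$:
$$F(m)\ge\sum_k\psi(Q_k-Q^\star+B_\tau)\ge K\big[\tilde c\,\tau B_\tau+(1-\tilde c)(1-\tau)(B_\tau-R)\big]=0.$$

Hence $Q^\star-B_\tau-\eta\le\hat Q^\tau\le Q^\star+\eta$. The inequality $B_\tau\le\epsilon_\tau$ follows by comparing numerators and denominators, since $\tau>1/2$. ∎

### C.2 Proof of Theorem 3.2

**First, the Corrected Loss.** Let $\bar\pi$ minimize $L$ over $\Pi$. With $T_\pi$ and $I$ as in Section 3.1, define
$$Z_\pi=\log\frac{\bar\pi(a\mid x,Q)}{\pi(a\mid x,Q)}+2(\tilde c-I)\,T_\pi(x)^2 .$$
Pinsker's inequality on the event $I=1$ gives $L(\pi)\ge2\,\mathbb E[I\,T_\pi^2]$. Therefore, for every $\pi\in\Pi$,
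$$\mathbb EZ_\pi=L(\pi)-L(\bar\pi)-2\,\mathbb E[I\,T_\pi^2]+2\tilde c\,\mathbb ET_\pi^2\ \ge\ 2\tilde c\,\mathbb ET_\pi^2-\delta_{\rm approx}.$$
On the dataset, $\hat{\mathbb E}Z_{\hat\pi}\le0$. The first term has nonpositive mean because $\hat\pi$ maximizes the likelihood. The second has nonpositive mean at each context by Assumption B.1.

For fixed $\pi$, the quantity $\hat{\mathbb E}Z_\pi$ averages $N$ independent variables, one per trajectory. Each has mean $\mathbb EZ_\pi$ and lies in an interval of length $2c+2$. By Hoeffding's inequality and a union bound over $\Pi$, with probability at least $1-\delta$ we have $\mathbb EZ_\pi\le\hat{\mathbb E}Z_\pi+\Delta_N$ for all $\pi$. Taking $\pi=\hat\pi$ gives
$$\mathbb ET_{\hat\pi}^2\le\frac{\Delta_N+\delta_{\rm approx}}{2\tilde c}.\tag{3}$$

**Second, the Conditioning Value.** Let $e=|\hat Q_\theta(x,a)-Q|$, and let $\eta(x)$ be its expectile over the dataset's records at $x$. This is at most the largest of these errors, and each such record has probability at least $b$ under $P(\cdot\mid x)$. Hence $b\,\eta(x)^2\le\mathbb E[e^2\mid x]$, and Assumption B.4 gives
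$$\mathbb E\eta^2\le\epsilon_{\rm NFs}/b.\tag{4}$$
Clipping cannot increase the distance to $Q^\star(x)\in[0,1]$. Thus Theorem 3.1, Assumption B.5 and the triangle inequality yield
$$D(x):={\rm TV}\big(\pi^\star_\beta(\cdot\mid x),\hat\pi^\star_{\mathcal D}(\cdot\mid x)\big)\le T_{\hat\pi}(x)+L_\pi\big(B_\tau+\eta(x)\big).\tag{5}$$

**Finally, the Return.** Run both policies with the same goal and initial state. While the runs agree, couple their actions to differ with probability $D(x)$, and use the same transition when the actions coincide. The first disagreement occurs at stage $h$ with probability at most $\mathbb E^\star[D\mid h]$. The returns are equal if there is no disagreement, and otherwise differ by at most $H$. Summing over stages,
$$J(\pi^\star_\beta)-J(\hat\pi^\star_{\mathcal D})\le H^2\,\mathbb E^\star D.$$
By Cauchy–Schwarz and Assumption B.3, $\mathbb E^\star f\le\sqrt{c^\star_\beta\,\mathbb Ef^2}$ for every function $f$ of the context. Apply this to $T_{\hat\pi}$ and $\eta$ in (5), and insert (3) and (4). The result is (2). ∎

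### C.3 Comparison with the Original Proof

| Aspect | Lei et al. (2026) | This proof |
|---|---|---|
| Probabilistic estimates | Visit counts, optimal-label counts, critic error, likelihood | One, for $Z_\pi$ |
| Likelihood analysis | Imported from Liu et al. (2025) | Contained in (3) |
| Union bound over states, actions and goals | Used | None |
| Sample-size threshold | Required | None |
| Expectile analysis | Oracle expectile, case split, stability assumption | Two sign checks |
| Comparison of returns | Cited simulation lemma | Direct coupling |
| Dynamics | Deterministic | Any Markov kernel |
| Statistical rate | $\mathcal O(N^{-1/4})$ | $\mathcal O(N^{-1/4})$ |
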